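# Generalized EXTRA Langevin dynamics at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized EXTRA stochastic gradient Langevin dynamics (SGLD) was designed to remove the bias that a network adds to decentralized sampling. It has been analyzed for strongly convex potentials, where there is one mode to locate. With several modes, a sampler must also weigh them. We ask which mode EXTRA SGLD selects when gradients are exact, the stepsize $\eta$ is fixed, and the target $e^{-\beta f}$ concentrates. We show that a critical point $a$ has stationary weight $e^{-\beta\mathcal E(a)}$ to exponential order, where $\mathcal E=f+O(\eta^2)$, and we compute the $\eta^2$ term. No choice of the EXTRA parameters removes this term, and the algorithm can lose a global minimizer at every small stepsize. For decentralized SGLD the error is of order $\eta$. Finally, for every even $m$ we give a decentralized algorithm, with one gradient and one communication round per iteration, whose error is $O(\eta^m)$ for $C^{m+1}$ potentials. This order is optimal in a class of methods that contains EXTRA.

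## 1 Introduction

Data are often collected by agents that cannot pool them, so that Bayesian inference has to be carried out over a network. Suppose that $N$ agents sit on a connected graph and that only agent $i$ knows the component function $f_i:\mathbb R^d\to\mathbb R$. The task is to sample from
$$\pi_\beta\propto e^{-\beta f},\qquad f=\sum_{i=1}^Nf_i .$$
If $f_i$ is an average loss, the inverse temperature $\beta$ is the number of data points per agent.

Decentralized SGLD (DE-SGLD) [GGHZ21] adds Gaussian noise to decentralized gradient descent, whose fixed points are displaced at a constant stepsize. EXTRA [SLWY15, Jak19] is called *exact* because its fixed points are not displaced. Gürbüzbalaban, Islam, Wang and Zhu [GIWZ24] built generalized EXTRA SGLD on it and proved Wasserstein bounds for strongly convex $f_i$. To explain its advantage, they observe in their Section 5 that sampling from a concentrated target is close to global minimization.

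For nonconvex $f$, correct fixed points do not settle global minimization, because the noise decides among them. This raises a question that appears not to have been asked:

*At a fixed stepsize, does generalized EXTRA SGLD concentrate on the global minimizers of $f$ as $\beta\to\infty$? If not, by how much does it misjudge the modes?*

We answer it in the full-batch setting. Our contributions are as follows.

First, we show that the stationary law weighs critical points by an energy $\mathcal E$ with $\mathcal E=f+O(\eta^2)$ (Theorem 5). The stepsize condition does not involve $\beta$. We assume neither convexity nor bounded gradient dissimilarity.

Second, we compute the leading error (Theorem 6). It is an integral of the agents' Hessians along the path from a mode to a saddle, and it shows that EXTRA SGLD is not exact. If the EXTRA parameter $h$ is proportional to $\eta$, as [GIWZ24, Proposition 5] allows, the error becomes first order.

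Third, we show that DE-SGLD has a first-order error (Proposition 8). Thus EXTRA with fixed $h$ gains a full order. This compares the actual errors of the two algorithms, not upper bounds on them.

Finally, we construct decentralized algorithms of every even order and prove matching lower bounds (Theorem 7). In particular, the order of EXTRA SGLD is optimal within our class for $C^3$ potentials.

## 2 Preliminaries and Background

**Langevin algorithms at low temperature.** General nonconvex bounds such as [RRT17] need a stepsize that is exponentially small in $\beta$ when there are several wells. We use instead the Freidlin–Wentzell theory [FW12], whose discrete-time forms appear in [Kif90, RT91]. The closest application is [AIMM24], which shows that centralized SGD concentrates on the minimizers of an energy that may differ from the objective. There the stepsize is the temperature and tends to zero. The paper [HJSS20] studies whether discretizations of Langevin equations preserve the rate function of the invariant measure as the stepsize vanishes. The existence of our energy is an adaptation of the classical theory. The new results are its estimates and expansions.

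**Decentralized setting.** The mixing matrix $W$ is symmetric, doubly stochastic and supported on the graph. We put $J=\frac1N1_N1_N^T$ and assume $\gamma:=1-\|W-J\|>0$. Matrices of size $N\times N$ act on $\mathbb R^{Nd}$ through the Kronecker product with $I_d$. Let $F(x)=\sum_if_i(x_i)$, and write $\mathbf a=1_N\otimes a$ for $a\in\mathbb R^d$. The restriction of $F$ to the consensus space $\operatorname{range}J$ is denoted by $\varphi$. Thus $\varphi(\mathbf a)=f(a)$ and $\nabla\varphi=J\nabla F$. We write $u^\perp=(I-J)u$.

**Decentralized Langevin algorithms.** The constant-stepsize guarantees in [GGHZ21, GIWZ24, BGK+25] assume strong convexity, and they have the same order $\sqrt\eta$ with or without bias correction. The stationary bias of decentralized SGD is expanded in [VMD26]. For nonconvex potentials, [SKPM19] proves convergence to global minimizers and [PBGG20] proves convergence to the posterior, both with stepsizes that decrease to zero. We know of no earlier result on mode selection by these algorithms at a constant stepsize.

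**Notations.** The Euclidean norm is $|\cdot|$, and $A^+$ is the pseudoinverse. For sequences indexed by $\mathbb Z$, let
$$\langle c,c'\rangle=\eta\sum_kc_k\cdot c'_k,\qquad \|c\|^2=\langle c,c\rangle,\qquad Dc_k=(c_{k+1}-c_k)/\eta .$$
Square-summable sequences satisfy
$$\|c\|_\infty\le\eta^{-1/2}\|c\|,\qquad \|c\|_\infty^2\le2\|c\|\|Dc\|. \tag{2.1}$$
The letter $z$ denotes both the forward shift and its symbol. A rational matrix function $G(z)$ without poles on the unit circle acts on bounded sequences by convolution. Its operator norm on $\ell^2$ is $\|G\|=\max_{|z|=1}\|G(z)\|$.

## 3 EXTRA Langevin Algorithms

The first assumption is in force throughout.

**Assumption 1.** Each $f_i$ is $C^2$ with $\|\nabla^2f_i\|\le L$. There are $\mu,c_0>0$ with $a\cdot\nabla f(a)\ge\mu|a|^2-c_0$. The set $\mathcal C$ of critical points of $f$ has $n$ elements, $2\le n<\infty$, and $\min f=0$.

We set $\Delta=\operatorname{diam}\mathcal C$ and $\Lambda=NL\Delta^2$, so that $f\le\Lambda/2$ on $\mathcal C$.

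**Assumption 2** (order $m\ge2$). Each $f_i$ is $C^{m+1}$, with bounded derivatives of orders $3,\dots,m+1$. We denote by $M$ a bound on the operator norm of $\nabla^3f_i$.

**Assumption 3.** $\widetilde W=hI+(1-h)W\succ0$ with $h\in(0,1/2]$. The matrix $B$ is symmetric, commutes with $W$, and satisfies $0\preceq\eta B\preceq\widetilde W$.

Let $w_k$ be independent standard Gaussian vectors in $\mathbb R^{Nd}$, and put
$$u_k=\sqrt{2/(\eta\beta)}\,w_{k+1},\qquad g_k=\nabla F(x_k)-u_k .$$
With $U=\widetilde W-W$, full-batch *generalized EXTRA SGLD* is
$$x_{k+1}=\widetilde Wx_k-\eta(g_k+v_k),\qquad v_{k+1}=v_k-U(v_k+g_k-Bx_k),\qquad Jv_0=0. \tag{3.1}$$
Up to rescaling $v$ and $B$, this is the algorithm of [GIWZ24] applied to $\beta f_i$ with stepsize $\eta/\beta$. The choice $B=\widetilde W/\eta$ gives EXTRA SGLD.

We describe algorithms by transfer functions, as is done for decentralized optimization in [SVL19]. A *tracking method* is a recursion for $Z_k=(p_k,s_k)$, with $p_k\in\operatorname{range}J$, of the form
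$$p_{k+1}=p_k-\eta Jg_k,\qquad s_{k+1}=As_k-\eta A_1g_k,\qquad x_k=p_k+A_2s_k. \tag{3.2}$$
We require that $A$ has spectral radius less than one, that $(A,A_1)$ is controllable, and that
$$G(z):=A_2(z-A)^{-1}A_1\quad\text{satisfies}\quad G(1)=0 .$$
The last condition expresses exactness: for each $a\in\mathcal C$, the noiseless recursion has a fixed point $Z_a$ at which $x=\mathbf a$. Define
$$R(z)=\frac{G(z)}{z-1},\qquad K=1+\|G\|^2+\|R\|,\qquad \delta=K\eta^2L^2 .$$
The method is of *Euler type* if $JG=GJ=0$. Omitting $s$ gives the centralized Langevin algorithm for $\pi_\beta$ with stepsize $\eta/N$, which has $G=0$. We mark its quantities with a superscript c.

**Lemma 4.** *Under Assumption 3, (3.1) is a tracking method of Euler type. On $\ker J$,*
$$R(z)=\big[(z-\widetilde W)(z-I+U)+\eta UB\big]^{-1}.$$
*Moreover $K\le11\gamma^{-2}+4/(h\gamma^2)$, and $K\le11\gamma^{-2}+2/(h\gamma)$ if $B=\widetilde W/\eta$.*

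We also introduce higher-order algorithms. For even $m$, let $q(z)$ be the Taylor polynomial of degree $m-1$, in the variable $1-z^{-1}$, of
$$\frac{z-1}{\log z+(z-2+z^{-1})/2}.$$
Thus $q=1$ for $m=2$, and $q=1+\frac16(1-z^{-1})^2+\frac1{12}(1-z^{-1})^3$ for $m=4$. The *algorithm of order $m$* is
$$\begin{aligned}
g^{[0]}_k&=g_k,\qquad g^{[j]}_k=Wg^{[j]}_{k-1}+g^{[j-1]}_k-g^{[j-1]}_{k-1}\quad(1\le j<m),\\
\hat x_{k+1}&=W\hat x_k-\eta g^{[m-1]}_k,\qquad x=q(z)\hat x ,
\end{aligned}\tag{3.3}$$
with $\hat x_0=0$ and all variables zero at negative times. In each iteration an agent evaluates one gradient and sends $m$ vectors in one round. The first line iterates the gradient tracker of [NOS17], in the spirit of higher-order dynamic consensus [ZM10]. Here
$$G(z)=q(z)(z-1)^{m-1}(z-W)^{-m}-J/(z-1).$$
This function is stable and strictly proper, and $G(1)=0$ because $q-1=O((z-1)^2)$. We identify (3.3) with the tracking method given by a minimal realization of $G$. Started at zero, it produces the same iterates $x_k$.

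## 4 Low-Temperature Analysis

Fix $\eta$, and consider an algorithm with state $Z_k$ and noiseless fixed points $Z_a$, $a\in\mathcal C$. We say that it *has energy* $\mathcal E:\mathcal C\to[0,\infty)$ if the following hold.

- For each $\beta$ it has a unique invariant law $\nu_\beta$, and the law of $Z_k$ converges to $\nu_\beta$ in total variation from every initial state.
- The $\nu_\beta$-mass of every neighborhood of $\{Z_a:a\in\mathcal C\}$ tends to one as $\beta\to\infty$.
- For every $a\in\mathcal C$,
$$\lim_{\varrho\downarrow0}\limsup_{\beta\to\infty}\Big|\frac1\beta\log\nu_\beta\big(|Z-Z_a|<\varrho\big)+\mathcal E(a)\Big|=0 .$$

For a tracking method, the stationary law of every agent then concentrates on $\{\mathcal E=0\}$. An exact sampler would have $\mathcal E=f$.

**Theorem 5.** *Suppose that Assumption 3 holds and $K\eta^2L^2\le1/12$. Then generalized EXTRA SGLD and the centralized algorithm have energies $\mathcal E$ and $\mathcal E^{\rm c}$, and*
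$$\max_{\mathcal C}|\mathcal E-\mathcal E^{\rm c}|\le Cn\Lambda KL^2\,\eta^2 . \tag{4.1}$$
*If Assumption 2 also holds with $m=2$, then*
$$\max_{\mathcal C}|\mathcal E-f|\le Cn\Lambda\,(KL^2+ML\Delta)\,\eta^2 . \tag{4.2}$$
*Here $C$ is an absolute constant.*

In particular, if every positive critical value exceeds the right side of (4.2), all agents concentrate on global minimizers.

To state the leading error, call $b\in\mathcal C$ a *pass* between local minimizers $a_1$ and $a_2$ if:

- $\nabla^2f(b)$ is invertible with exactly one negative eigenvalue, and no other critical point has the value $f(b)$;
- the two nonconstant orbits $\rho_1,\rho_2$ of $\dot\rho=\nabla\varphi(\rho)$ with $\rho_j(+\infty)=\mathbf b$ satisfy $\rho_j(-\infty)=\mathbf a_j$;
- $a_1$ and $a_2$ lie in different components of $\{f<f(b)\}$.

Let $\psi_j(t)=\frac{d}{dt}\nabla F(\rho_j(t))=\nabla^2F(\rho_j(t))\dot\rho_j(t)$.

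**Theorem 6.** *Suppose that Assumption 2 holds with $m=2$, that Assumption 3 holds, and that $b$ is a pass between $a_1$ and $a_2$. Let $j\in\{1,2\}$ and $\eta\to0$.*

*(i) If $h$ is fixed and $\eta B\to B_0$, put $R_0=[h(I-W)(I-\widetilde W+B_0)]^+$. Then*
$$\mathcal E(b)-\mathcal E(a_j)=f(b)-f(a_j)-\eta^2Q_j+o(\eta^2),\qquad Q_j=\int_{\mathbb R}\psi_j\cdot\Big(R_0+\frac J6\Big)\psi_j\,dt .$$
*The same formula with $R_0=0$ holds for $\mathcal E^{\rm c}$.*

*(ii) If $h=\theta\eta$ with $\theta>0$ fixed and $B=\widetilde W/\eta$, then*
$$\mathcal E(b)-\mathcal E(a_j)=f(b)-f(a_j)-\eta Q_j+o(\eta),\qquad Q_j=\frac12\iint e^{-\theta|t-t'|}\,\psi_j(t)\cdot(I-W)^+\psi_j(t')\,dt\,dt' .$$

In case (i), the algorithm ranks the two modes by $f(a_j)+\eta^2Q_j$, up to $o(\eta^2)$. The term $J/6$ comes from discretization, and $R_0$ comes from the network. Since $R_0$ is positive definite on $\ker J$ for all admissible $h$ and $B$, tuning cannot remove the network term.

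**Theorem 7.** *(i) Let $m$ be even and let Assumption 2 hold with order $m$. For all small $\eta$, algorithm (3.3) has an energy, and $\max_{\mathcal C}|\mathcal E-f|\le C\eta^m$. The constant depends only on $m,W,n,\Delta$ and the derivative bounds.*

*(ii) Let $m\ge2$ and $d=1$, and take any tracking method for which $K$ stays bounded as $\eta\to0$. There is $c>0$ with the following property. For every small $\eta$ there are $f_i$, satisfying Assumptions 1 and 2 with constants independent of $\eta$, such that $\mathcal C=\{-1,0,1\}$, the points $\pm1$ are local minimizers, and*
$$\big|\mathcal E(1)-\mathcal E(-1)-f(1)+f(-1)\big|\ge c\,\eta^m .$$

## 5 Comparison with DE-SGLD

Full-batch DE-SGLD is $x_{k+1}=Wx_k-\eta g_k$. Define $\Gamma(a)=\nabla F(\mathbf a)\cdot(I-W)^+\nabla F(\mathbf a)$.

**Proposition 8.** *Suppose that Assumption 2 holds with $m=2$ and that all critical points of $f$ are nondegenerate. For small $\eta$, the noiseless fixed points of DE-SGLD are $Z_a=\mathbf a+O(\eta)$, $a\in\mathcal C$. The algorithm has an energy, and*
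$$\mathcal E^{\rm de}(a)-\mathcal E^{\rm de}(b)=f(a)-f(b)-\frac\eta2\big(\Gamma(a)-\Gamma(b)\big)+O(\eta^{3/2}).$$

Thus DE-SGLD favors modes at which the agents' gradients disagree. EXTRA removes this effect. It penalizes instead, at second order, a mode along whose escape path the gradients change quickly.

| Algorithm | Error in the energy | Source |
|---|---|---|
| DE-SGLD | order $\eta$ | Proposition 8 |
| EXTRA SGLD, $h=\theta\eta$ | order $\eta$ | Theorem 6(ii) |
| Generalized EXTRA SGLD, $h$ fixed | order $\eta^2$ | Theorems 5 and 6(i) |
| Centralized Langevin algorithm | order $\eta^2$ | Theorem 6(i) |
| Algorithm (3.3), worst case over $C^{m+1}$ | order $\eta^m$ | Theorem 7 |

*Table 1: Summary of the low-temperature errors.*

## 6 Proof of the Main Results

The technical results stated in this section are proved in the appendices.

### 6.1 Proof of Theorem 5

The proof has three steps. We characterize the energy by transition costs, compare these costs with the centralized ones, and show that the centralized costs are nearly reversible.

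#### 6.1.1 Balance equations for the energy

All our algorithms have the form
$$Z_{k+1}=\mathsf AZ_k+\mathsf B\big(u_k-\nabla F(\mathsf CZ_k)\big),\qquad(\mathsf A,\mathsf B)\text{ controllable}. \tag{6.1}$$
For (3.2), controllability follows from the Hautus test, since $1$ is not an eigenvalue of $A$. Now regard $u$ as a control. Let $V(Z,Z')$ be the infimum of $\frac\eta4\sum|u_k|^2$ over finite control sequences that steer $Z$ to $Z'$. Write $V(a,b)=V(Z_a,Z_b)$.

**Proposition 9.** *Suppose there are continuous functions $Y,\Psi\ge0$ and constants $c_1,c_2,c_3>0$ such that, for all states and controls,*
$$Y(Z_{k+1})\le Y(Z_k)-\Psi(Z_k)+c_1|u_k|^2,\qquad \Psi\ge c_2Y-c_3. \tag{6.2}$$
*Suppose also that $Y$ has compact sublevel sets and that the zeros of $\Psi$ are the fixed points $Z_a$, $a\in\mathcal C$. Then (6.1) has an energy. It satisfies $\min\mathcal E=0$ and $\mathcal E(b)\le\mathcal E(a)+V(a,b)$, and for every nonempty $S\subsetneq\mathcal C$,*
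$$\min_{a\in S,\,b\notin S}\big[\mathcal E(a)+V(a,b)\big]=\min_{a\notin S,\,b\in S}\big[\mathcal E(a)+V(a,b)\big]. \tag{6.3}$$

**Lemma 10.** *Let $(\mathcal E,V)$ satisfy (6.3). Then $\max(\mathcal E-\mathcal E')-\min(\mathcal E-\mathcal E')\le2n\varepsilon$ in each of these cases:*

*(i) $(\mathcal E',V')$ satisfies (6.3) and $|V-V'|\le\varepsilon$;*

*(ii) $\mathcal E'(b)+V(b,a)\le\mathcal E'(a)+V(a,b)+\varepsilon$ for all $a,b$.*

*If moreover $\min\mathcal E=\min\mathcal E'=0$, then $\max|\mathcal E-\mathcal E'|\le2n\varepsilon$.*

**Lemma 11.** *A tracking method with $\delta\le1/12$ satisfies the hypotheses of Proposition 9, with*
$$Y=\varphi(p)+2\eta L^2P(\sigma),\qquad \sigma=s+\eta(I-A)^{-1}A_1\nabla F(p),$$
*where $P$ is a positive definite quadratic form. We have $\sigma=0$ at each $Z_a$. If $u_k=0$, then $\varphi\le Y(Z_k)$ on the segment $[p_k,p_{k+1}]$.*

#### 6.1.2 Distance between decentralized and centralized costs

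A *path* from $a$ to $b$ is a sequence $p$ in $\operatorname{range}J$ such that $p-\mathbf a$ is square-summable at $-\infty$ and $p-\mathbf b$ is square-summable at $+\infty$. Put
$$r=Dp+\nabla\varphi(p),\qquad \mathcal A(p)=\tfrac14\|r\|^2 .$$
For $\eta L\le1/2$, smoothness and the identity $2\nabla\varphi\cdot Dp=|r|^2-|\nabla\varphi|^2-|Dp|^2$ give
$$\varphi(p_{k+1})-\varphi(p_k)\le\tfrac\eta2|r_k|^2-\tfrac\eta2|\nabla\varphi(p_k)|^2-\tfrac\eta4|Dp_k|^2 . \tag{6.4}$$
Summing, we get
$$\sup_k\varphi(p_k)\le f(a)+2\mathcal A(p),\qquad \|Dp\|^2+2\|\nabla\varphi(p)\|^2\le8\mathcal A(p)+4f(a). \tag{6.5}$$

A *connection* from $a$ to $b$ is a two-sided controlled solution of (3.2), with $u\in\ell^2$, that approaches $Z_a$ and $Z_b$ in the same square-summable sense. By (A.1) below, $V(a,b)$ is the infimum of the cost $\frac14\|u\|^2$ over connections. In particular, $V^{\rm c}(a,b)=\inf\mathcal A(p)$.

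Connections are parametrized freely by a path $p$ and a sequence $\zeta$ in $\ker J$ with $\zeta-\nabla F(p)\in\ell^2$, through
$$g=\zeta-Dp,\qquad x=p-\eta Gg,\qquad u=\nabla F(x)-g. \tag{6.6}$$
Let $y=x-p$ and $H_k=\int_0^1\nabla^2F(p_k+ty_k)\,dt$. Then
$$Ju=r+JHy,\qquad y=-\eta^2R\,D\nabla F(p)-\eta G(Hy-u). \tag{6.7}$$
The *lift* of $p$ is the connection with $\zeta=\nabla F(p)^\perp$. It satisfies
$$u=r+Hy,\qquad y=-\eta^2R\,D\nabla F(p)+\eta Gr. \tag{6.8}$$

**Lemma 12.** *Let $\delta\le1/12$. Every connection satisfies*
$$L\|y\|\le2\delta\|Dp\|+2\sqrt\delta\,\|u\|,\qquad \|r\|+\|Dp\|+\|\nabla\varphi(p)\|\le C(\|u\|+\sqrt\Lambda). \tag{6.9}$$
*Moreover $V^{\rm c}\le2\Lambda$ and $|V-V^{\rm c}|\le C\sqrt\delta\,\Lambda$. For a method of Euler type, $u$ can be replaced by $u^\perp$ in the first inequality of (6.9), and $|V-V^{\rm c}|\le C\delta\Lambda$. The constants are absolute.*

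#### 6.1.3 Time reversal

Let $\check p_k=p_{-k}$. Then $\mathcal A(\check p)=\frac\eta4\sum|Dp_k-\nabla\varphi(p_{k+1})|^2$. Expanding the squares gives
$$\mathcal A(p)-\mathcal A(\check p)=\sum_k\tfrac12(p_{k+1}-p_k)\cdot\big(\nabla\varphi(p_k)+\nabla\varphi(p_{k+1})\big)=f(b)-f(a)+T(p), \tag{6.10}$$
where $T$ is the error of the trapezoidal rule:
$$T(p)=\frac{\eta^3}2\sum_k\int_0^1t(1-t)\,\nabla^3\varphi(p_k+t\eta Dp_k)[Dp_k]^3\,dt,\qquad |T(p)|\le\frac{M\eta^2}{12\sqrt N}\|Dp\|_\infty\|Dp\|^2 . \tag{6.11}$$
To bound $T$ we need regularity of nearly optimal connections. For even $m$, let $\partial$ be the central difference on $m+1$ points of spacing $\eta$ that differentiates polynomials of degree $m$ exactly.

**Lemma 13.** *Let Assumption 2 hold with order $m$, and let $1\le j\le m$. Suppose $\|D^ix\|=O(1)$ for $1\le i\le j$. Then $\|D^j\nabla F(x)\|=O(1)$, and $\|D^i\nabla^2F(x)\|_\infty=O(1)$ for $i<j$. If $j=m$ is even and $x$ is a path from $a$ to $b$, then*
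$$\langle\partial x,\nabla\varphi(x)\rangle=f(b)-f(a)+O(\eta^m).$$

**Lemma 14.** *Let $\delta\le1/12$ and $\mathcal T=J+(z-1)G$. For each $\varepsilon>0$ there is a connection from $a$ to $b$ with cost at most $V(a,b)+\varepsilon$ such that*
$$Dx=\mathcal T\big(u-\nabla F(x)\big),\qquad \big\|D^*u+\mathcal T^*\big(\nabla^2F(x)u\big)\big\|\le\varepsilon . \tag{6.12}$$
*Suppose also that Assumption 2 holds with order $m$, that $K=O(1)$, and that $\varepsilon\le\eta^m\le1$. Then $\|D^jx\|=O(1)$ for $1\le j\le m+1$, and $\|D^jg\|=O(1)$ for $1\le j\le m$.*

#### 6.1.4 Completing the proof of Theorem 5

The energies exist by Lemma 4, Lemma 11 and Proposition 9. Lemma 12 and Lemma 10(i) give (4.1).

Next apply Lemma 14 to the centralized algorithm, for which $x=p$ and $\mathcal T=J$. For small $\varepsilon$, Lemma 12 gives $\|u\|+\|Dp\|\le C\sqrt\Lambda$. By (6.12),
$$\|D^2p\|\le\|Du\|+L\|Dp\|\le L\|u\|+\varepsilon+L\|Dp\|\le CL\sqrt\Lambda .$$
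Hence $\|Dp\|_\infty\le C\sqrt{L\Lambda}=C\sqrt NL\Delta$ by (2.1). Since $\mathcal A(p)\le\frac14\|u\|^2$, equations (6.10) and (6.11) give, as $\varepsilon\to0$,
$$f(b)+V^{\rm c}(b,a)\le f(a)+V^{\rm c}(a,b)+C\Lambda ML\Delta\,\eta^2 .$$
Lemma 10(ii) now bounds $|\mathcal E^{\rm c}-f|$. Adding (4.1) gives (4.2). ∎

### 6.2 Proof of Theorem 6

By symmetry we take $j=1$. Let $\Omega$ be the component of $\{f<f(b)\}$ that contains $a_1$, and let $S=\mathcal C\cap\Omega$.

**Proposition 15.** *For a tracking method with $\delta\le1/12$, there is $c\in S$ with $V(b,c)=0$. Suppose in addition that $\mathcal E(c')>\mathcal E(b)$ for every $c'\in\mathcal C$ with $f(c')>f(b)$. Then*
$$\mathcal E(b)=\min_{a\in S}\big[\mathcal E(a)+V(a,b)\big]. \tag{6.13}$$

We identify a sequence with the step function that equals its $k$th term on $[k\eta,(k+1)\eta)$.

**Lemma 16.** *Let $p=p^\eta$ be paths from points of $S$ to $b$ with $\mathcal A(\check p)=O(\eta)$. Then $\|Dp\|+\|Dp\|_\infty=O(1)$, and $p$ starts from $a_1$ for small $\eta$. Every sequence $\eta\to0$ has a subsequence along which, after shifting time, $p$ converges locally uniformly to a time shift $\rho$ of $\rho_1$, while $Dp\to\dot\rho$ and $r\to2\dot\rho$ in $L^2(\mathbb R)$.*

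Let $\alpha=\eta^2$ in case (i) and $\alpha=\eta$ in case (ii). By Lemma 4, $K=O(\alpha/\eta^2)$ and $\delta=O(\alpha)$. Theorem 5 gives $\mathcal E=f+O(\alpha)$, so (6.13) holds for small $\eta$.

*Step 1: expansion of the cost.* Consider connections from points of $S$ to $b$ such that
$$\mathcal A(\check p)=O(\eta),\qquad \|u^\perp\|=O(\sqrt\alpha). \tag{6.14}$$
We claim that
$$\tfrac14\|u\|^2=f(b)-f(a_1)-\alpha Q_1+\mathcal A(\check p)+\tfrac14\|u^\perp\|^2+o(\alpha). \tag{6.15}$$
Lemmas 12 and 16 give $\|y\|=O(\alpha)$, and so $\|y\|_\infty\to0$. By (6.7) and (6.10),
$$\tfrac14\|u\|^2=f(b)-f(a_1)+\mathcal A(\check p)+\tfrac14\|u^\perp\|^2+T(p)+\tfrac12\langle Hr,y\rangle+O(\alpha^2).$$
It suffices to work along a subsequence as in Lemma 16. With $\psi=\nabla^2F(\rho)\dot\rho$, we have $D\nabla F(p)\to\psi$ and $Hr\to2\psi$ in $L^2$. Since $Dp$ is bounded, it also converges in $L^3$. Therefore
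$$\frac{T(p)}{\eta^2}\to\frac1{12}\int\nabla^3\varphi(\rho)[\dot\rho]^3\,dt=-\frac16\int|J\psi|^2dt .$$
The last equality follows by integrating $\frac d{dt}\big(\dot\rho\cdot\nabla^2\varphi\,\dot\rho\big)=\nabla^3\varphi[\dot\rho]^3+2|\nabla^2\varphi\,\dot\rho|^2$.

On $L^2(\mathbb R)$, the operator $\eta^2R/\alpha$ is the Fourier multiplier $\eta^2R(e^{i\eta\omega})/\alpha$, which is uniformly bounded. In case (i) it converges pointwise to $\mathcal R=R_0$. In case (ii), $R(z)^{-1}=(z-1)(z-W)+\theta\eta(I-W)$ on $\ker J$, so the limit is $\mathcal R=(\theta+i\omega)^{-1}(I-W)^+$. The multiplier of $\eta G^*/\sqrt\alpha$ is also uniformly bounded, and it is $O(\sqrt\alpha\,|\omega|)$. Hence these two operators converge strongly to $\mathcal R$ and $0$. By (6.7) and $Gu=Gu^\perp$,
$$\frac{\langle Hr,y\rangle}\alpha=-\Big\langle Hr,\frac{\eta^2R}\alpha D\nabla F(p)\Big\rangle+\Big\langle\frac{\eta G^*}{\sqrt\alpha}Hr,\frac{u^\perp-Hy}{\sqrt\alpha}\Big\rangle\to-2\int\psi\cdot\mathcal R\psi\,dt .$$
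This proves (6.15) in case (i). In case (ii), note that $T(p)=o(\alpha)$ and that $(\theta+i\omega)^{-1}$ is convolution with $e^{-\theta t}1_{t>0}$.

*Step 2: upper bound.* Proposition 15 for the centralized algorithm provides paths $p$ from a point of $S$ to $b$ with $\mathcal A(\check p)\le\eta^3$. They start from $a_1$ by Lemma 16. Since $Gr=0$, their lifts have $\|u^\perp\|\le L\|y\|=O(\alpha)$. Thus (6.15) gives
$$\mathcal E(b)-\mathcal E(a_1)\le V(a_1,b)\le f(b)-f(a_1)-\alpha Q_1+o(\alpha).$$

*Step 3: lower bound.* Let $a$ attain the minimum in (6.13), so that $V(a,b)=f(b)-f(a)+O(\alpha)$. Take a connection with cost at most $V(a,b)+\alpha^2$. Lemma 12 gives $\|r\|+\|Dp\|=O(1)$ and
$$\|r\|^2\ge4V^{\rm c}(a,b)\ge\|u\|^2-C\alpha .$$
On the other hand, (6.7) and (6.9) give
$$\|u\|^2\ge\|r\|^2+\|u^\perp\|^2-C\alpha-C\sqrt\alpha\,\|u^\perp\| .$$
Together these imply $\|u^\perp\|=O(\sqrt\alpha)$ and $\mathcal A(p)=f(b)-f(a)+O(\alpha)$. By (2.1) and (6.11), $T(p)=O(\eta^{3/2})$, so (6.10) gives $\mathcal A(\check p)=O(\eta)$. Hence (6.14) holds and $a=a_1$. Dropping the two nonnegative terms in (6.15) gives the matching lower bound on $V(a_1,b)=\mathcal E(b)-\mathcal E(a_1)$.

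The centralized algorithm is the case $G=0$ of the same argument. ∎

### 6.3 Proof of Theorem 7

*Part (i).* The function $G$ does not depend on $\eta$, so $\delta\le1/12$ for small $\eta$ and the energy exists. Define
$$\Sigma=\frac{z-2+z^{-1}}{2\eta},\qquad \mathcal L=\partial+\Sigma,\qquad \mathcal A_m(X)=\tfrac14\|\mathcal LX+\nabla\varphi(X)\|^2 .$$
The symbol of $\eta\partial$ is $\log z+O((z-1)^{m+1})$. By the choice of $q$, the Laurent polynomial $z-1-\eta\mathcal Lq$ is divisible by $(z-1)^{m+1}$. Also, $(I-J)G$ contains the factor $(z-1)^{m-1}$. Hence every connection satisfies
$$Jx=qp,\qquad \|x^\perp\|\le C\eta^m\|D^{m-1}\zeta\|,\qquad \|Dp-\mathcal Lqp\|\le C\eta^m\|D^{m+1}p\| . \tag{6.16}$$

Take the connection from $a$ to $b$ given by Lemma 14 with $\varepsilon=\eta^m$, and put $X=Jx$. Since $\zeta=g^\perp$ and $Dp=-Jg$, both bounds in (6.16) are $O(\eta^m)$. Thus, in $\ell^2$,
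$$Ju=Dp+J\nabla F(x)=\mathcal LX+\nabla\varphi(X)+O(\eta^m),$$
and so $\mathcal A_m(X)\le V(a,b)+O(\eta^m)$.

Time reversal changes the sign of $\partial$ and preserves $\Sigma$. On the unit circle the symbol of $\partial$ is imaginary and that of $\Sigma$ is real. Plancherel's identity applied to $DX\in\ell^2$ therefore gives $\langle\partial X,\Sigma X\rangle=0$. By Lemma 13,
$$\mathcal A_m(X)-\mathcal A_m(\check X)=\langle\partial X,\nabla\varphi(X)\rangle=f(b)-f(a)+O(\eta^m).$$

Choose a polynomial $\tilde q$ in $z^{-1}$ with $q\tilde q=1+O((z-1)^m)$. Define a connection from $b$ to $a$ by $p'=\tilde q\check X$ and $\zeta'=\nabla F(\check X)^\perp$. By (6.16) and Lemma 13,
$$\|x'-\check X\|+\|Dp'-\mathcal L\check X\|=O(\eta^m).$$
By (6.6), its control is $u'=\mathcal L\check X+\nabla\varphi(\check X)+O(\eta^m)$. Combining these estimates,
$$f(b)+V(b,a)\le f(a)+V(a,b)+O(\eta^m).$$
Lemma 10(ii) completes the proof of (i).

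*Part (ii).* Fix a smooth $f$ that is quadratic at infinity and whose only critical points are nondegenerate: zeros at $\pm1$ and a local maximum at $0$. Let $f_i=f/N$. The additional hypothesis of Proposition 15 is vacuous for such a potential, so
$$\mathcal E(1)-\mathcal E(-1)=V(-1,0)-V(1,0). \tag{6.17}$$
Take a connection from $-1$ to $0$ with cost at most $V(-1,0)+\eta^{m+1}$. By Lemma 12, $\|\nabla\varphi(p)\|=O(1)$ and $\|y\|_\infty=O(\sqrt\eta)$. Hence at most $C/\eta$ of the points at which the agents evaluate gradients lie in $\mathcal J=[-\frac23,-\frac13]$.

We now use the bump construction from lower bounds for quadrature [Nov88]. Divide $\mathcal J$ into $2\lceil C/\eta\rceil$ intervals of equal length $\ell$. At least half of them have no evaluation point in their interior. On each such interval $(t_0,t_0+\ell)$, set $\chi'(t)=\ell^m\vartheta((t-t_0)/\ell)$, where $\vartheta\ge0$ is a fixed nonzero function in $C_c^\infty(0,1)$. Set $\chi'=0$ elsewhere and $\chi(-1)=0$.

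The functions $f_i^\#=f_i+\chi/N$ satisfy the assumptions with uniform constants. Their sum has the same critical points as $f$, and $\chi(1)\ge c'\eta^m$ for some $c'>0$. The chosen connection is also a connection for $f^\#$, so
$$V^\#(-1,0)\le V(-1,0)+\eta^{m+1}.$$

We claim that $V^\#(1,0)\ge V(1,0)$. In this paragraph all quantities refer to $f^\#$. By Proposition 15, the centralized cost from $0$ to $1$ is zero. Then (6.5), (6.10), (6.11) and Lemma 12 give
$$V^\#(1,0)\le f(0)-f(1)+O(\eta).$$
Along a connection of bounded cost, $p$ moves by $O(\sqrt\eta)$ per step. Since $\nabla\varphi\cdot Dp\le|r|^2/4$, its total ascent satisfies
$$\sum_k\big(\varphi(p_{k+1})-\varphi(p_k)\big)_+\le\mathcal A(p)+O(\eta)\le\tfrac14\|u\|^2+O(\eta).$$
Suppose such a connection from $1$ to $0$ evaluates a gradient in $\mathcal J$. Then $p$ climbs to within $o(1)$ of $0$, descends to within $o(1)$ of $\mathcal J$, and climbs back. Its total ascent exceeds $f(0)-f(1)$ by a fixed amount. Nearly optimal connections therefore avoid $\mathcal J$, and so they are also connections for $f$. This proves the claim.

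By (6.17), passing from $f$ to $f^\#$ lowers $\mathcal E(1)-\mathcal E(-1)-f(1)+f(-1)$ by at least $c'\eta^m-\eta^{m+1}$. One of the two potentials therefore satisfies the stated bound with $c=c'/3$. ∎

### 6.4 Proof of Proposition 8

As in [YLY16], write DE-SGLD as $Dx=u-\nabla\Phi(x)$, where
$$\Phi(x)=F(x)+\frac1{2\eta}\,x\cdot(I-W)x .$$
With $p=Jx$ and $y=x^\perp$, we have, uniformly for small $\eta$,
$$x\cdot\nabla\Phi(x)\ge\frac\mu N|p|^2-c_0-C|y|(1+|p|+|y|)+\frac\gamma\eta|y|^2\ge c|x|^2-C .$$
Thus the critical points of $\Phi$ stay bounded. They solve $J\nabla F(p+y)=0$ and $y=-\eta(I-W)^+\nabla F(p+y)$. By the implicit function theorem at $\eta=0$, there is exactly one solution $Z_a=\mathbf a+O(\eta)$ for each $a\in\mathcal C$, and there are no others. A Taylor expansion gives
$$\Phi(Z_a)=f(a)-\tfrac\eta2\Gamma(a)+O(\eta^2).$$

If $\eta L\le\gamma/2$, then $\eta\nabla^2\Phi\preceq(2-\gamma/2)I$. Hence
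$$\Phi(x_{k+1})-\Phi(x_k)\le\eta\,u_k\cdot Dx_k-\frac{\gamma\eta}4|Dx_k|^2\le\frac{2\eta}\gamma|u_k|^2-\frac{\gamma\eta}8|Dx_k|^2 . \tag{6.18}$$
Since $|\nabla\Phi|^2\le2|u|^2+2|Dx|^2$, Proposition 9 applies with $Y=\Phi-\min\Phi$ and $\Psi=\gamma\eta|\nabla\Phi|^2/16$.

On the segment from $Z_a$ to $Z_b$ we have $\nabla\Phi=O(1)$. Traversing it in $\lceil1/\eta\rceil$ steps shows that $V(a,b)=O(1)$. By (6.18), nearly optimal trajectories then have $\|Dx\|=O(1)$. Identity (6.10) holds with $\Phi$ in place of $\varphi$. Since $\nabla^3\Phi=\nabla^3F$, its error term is $O(\eta^{3/2})$ by (2.1). Now apply Lemma 10(ii) with $\mathcal E'(a)=\Phi(Z_a)$. ∎

## 7 An Example

Let $N=2$, $d=1$, $W=J$ and $B=\widetilde W/\eta$, with $h$ fixed. Put $f_1=f_0+e$ and $f_2=f_0-e$, where on $[-2,2]$
$$f_0(t)=\tfrac14(t^2-1)^2,\qquad e(t)=\tfrac12t^2-\tfrac16t^3 .$$
Extend $f_0$ to a smooth even function that is quadratic at infinity and has no further critical points. Extend $e$ smoothly with compact support. By symmetry, both $\pi_\beta$ and the centralized algorithm give mass $1/2$ to each well.

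Here $R_0=(I-J)/h$, and the flow is $\dot t=f_0'(t)$. The terms with $J/6$ are equal for the two wells, so Theorem 6 gives
$$\mathcal E(-1)-\mathcal E(1)=\frac{2\eta^2}h\int_0^1\big[(1+t)^2-(1-t)^2\big]\,t(1-t^2)\,dt+o(\eta^2)=\frac{16\,\eta^2}{15\,h}+o(\eta^2).$$
Also $\Gamma=2(e')^2$ at the two minimizers, so Proposition 8 gives
$$\mathcal E^{\rm de}(1)-\mathcal E^{\rm de}(-1)=2\eta+O(\eta^{3/2}).$$
Thus, for every small fixed $\eta$, EXTRA SGLD concentrates in the right well as $\beta\to\infty$, and DE-SGLD concentrates in the left well. Each misses half of the posterior mass.

A small tilt turns this into a failure of global optimization. Add $\tau\chi/2$ to each $f_i$, where $\chi'\in C_c^\infty(0,1)$, $\chi(0)=0$ and $\chi(1)=1$. For fixed $(p,\zeta)$, the control $u_k$ in (6.6) changes by at most $C\tau(|\nabla\varphi(p_k)|+|y_k|)$. By Lemmas 12 and 10(i), the energy changes by $O(\tau)$, uniformly in $\eta$. For $\tau=c\eta^2$ with $c>0$ small, EXTRA SGLD therefore still selects $1$, which now lies $c\eta^2$ above the global minimum.

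## 8 Conclusion

EXTRA has the correct fixed points, but with Langevin noise it does not give them the correct weights. At a constant stepsize and low temperature, its energy error is of second order, compared with first order for DE-SGLD. Further tracking variables give any even order that the smoothness of the potential allows, and this order cannot be improved among tracking methods.

These results concern exact gradients and stationary laws, with $\beta\to\infty$ taken at fixed $\eta$. We have not treated mini-batch noise, mixing times, or joint limits in $\beta$ and $\eta$.

## A Proofs of the Key Technical Results

### A.1 Proof of Proposition 9

*Ergodicity.* Let $\ell$ be the dimension of the state. By controllability, $Z_\ell$ is a surjective affine function of the vector $(u_k-\nabla F(\mathsf CZ_k))_{k<\ell}$. This vector can be prescribed freely by choosing the controls. Hence $V$ is finite. Since $\nabla F$ is Lipschitz and $Z_a$ is a fixed point, we also get
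$$V(Z,Z_a)+V(Z_a,Z)\to0\quad\text{as }Z\to Z_a. \tag{A.1}$$
Under Gaussian noise the same vector has a positive density. So the law of $Z_\ell$ is equivalent to Lebesgue measure for every $Z_0$.

We may assume $c_2<1$. Iterating (6.2) gives
$$Y(Z_k)\le(1-c_2)^kY(Z_0)+c_3/c_2+c_1\sum_{j<k}(1-c_2)^{k-1-j}|u_j|^2 .$$
Put $c_4=\eta/(8c_1)$. Since $\mathbb Ee^{t|w_1|^2/4}\le2^{tNd/2}$ for $0\le t\le1$,
$$\limsup_{k\to\infty}\mathbb Ee^{c_4\beta Y(Z_k)}\le2^{Nd/(2c_2)}e^{c_4c_3\beta/c_2}.$$
The chain is Feller and its laws are tight, so it has an invariant law $\nu_\beta$. By Doob's theorem [KS15], an invariant law of a chain with mutually equivalent $\ell$-step transition laws is unique and attracts every initial state in total variation.

The moment bound passes to $\nu_\beta$, so $(\nu_\beta)$ is exponentially tight. Taking stationary expectations in (6.2) gives $\int\Psi\,d\nu_\beta=O(1/\beta)$. Thus $\nu_\beta$ concentrates near the points $Z_a$.

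*The rate function.* An exponentially tight sequence has a subsequence that satisfies a large deviation principle (LDP) with a good rate function [DZ98, Lemma 4.1.23]. Fix such a subsequence of any sequence $\beta\to\infty$. Call its rate function $\mathcal I$, and set $\mathcal E(a)=\mathcal I(Z_a)$.

For the stationary chain, independence shows that $(Z_0,u_0,\dots,u_k)$ satisfies an LDP with rate $\mathcal I(Z_0)+\frac\eta4\sum|u_j|^2$. Stationarity and the contraction principle give
$$\mathcal I(Z')=\min\big\{\mathcal I(Z)+\tfrac\eta4|u|^2:\ u\text{ steers }Z\text{ to }Z'\text{ in one step}\big\}.$$
In particular, $\mathcal I(Z')\le\mathcal I(Z)+V(Z,Z')$.

Choosing minimizers repeatedly gives a backward trajectory from $Z'$ that stays in a compact set and has finite cost. By (6.2), $\Psi$ is summable along it, so it accumulates at some $Z_a$. Lower semicontinuity and (A.1) now yield
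$$\mathcal I(Z')=\min_a\big[\mathcal E(a)+V(Z_a,Z')\big]. \tag{A.2}$$
Since $\min\mathcal I=0$, we have $\min\mathcal E=0$.

*Balance.* Take disjoint open balls of radius $\varrho$ around the points $Z_a$. Let $O$ be the union of those with $a\in S$, and $O'$ the union of the others. Set $\xi_k=1$ if the first visit to $O\cup O'$ at a time $\ge k$ exists and is in $O$. Otherwise set $\xi_k=0$. By stationarity,
$$P_\beta:=\mathbb P(\xi_0=1,\xi_1=0)=\mathbb P(\xi_0=0,\xi_1=1).$$
For every $k$ we have $\mathbb P(Z_0\in O,Z_k\in O')\le kP_\beta$. The LDP lower bound shows that $\limsup(-\beta^{-1}\log P_\beta)$ is at most the left side of (6.3).

On the event $\{\xi_0=0,\xi_1=1\}$ we have $Z_0\in O'$. Moreover, either $Z_j\in O$ for some $j\le k$, or $Z_1,\dots,Z_k$ avoid $O\cup O'$. Off these balls $\Psi$ is bounded below by a positive constant. By (6.2), the cost of the second alternative therefore tends to infinity with $k$. The LDP upper bound gives
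$$\liminf\big(-\beta^{-1}\log P_\beta\big)\ge\inf_{Z\in\overline{O'},\,Z'\in\overline O}\big[\mathcal I(Z)+V(Z,Z')\big].$$
As $\varrho\to0$, this infimum tends to the right side of (6.3), by (A.1) and lower semicontinuity. Exchanging $S$ and its complement proves (6.3).

By Lemma 10(i) with $\varepsilon=0$, the function $\mathcal E$ does not depend on the subsequence. By (A.2), neither does $\mathcal I$. So the LDP holds as $\beta\to\infty$, and $\mathcal E$ is the energy. ∎

### A.2 Proof of Proposition 15

Let $O_1$ be the set of states with $Y<f(b)$ and $p\in1_N\otimes\Omega$, and let $O_2=\{Y<f(b)\}\setminus O_1$. Both sets are open. By Lemma 11, both are invariant when $u=0$. By (6.2), every uncontrolled trajectory accumulates at some $Z_c$.

Since $b\in\partial\Omega$, there are states in $O_1$ with $\sigma=0$ arbitrarily close to $Z_b$. Their uncontrolled trajectories accumulate at points $Z_c$ with $c\in S$. By (A.1), $V(b,c)=0$ for some $c\in S$.

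The right side of (6.3) is therefore at most $\mathcal E(b)$. So there are $a\in S$ and $a'\notin S$ with $\mathcal E(a)+V(a,a')\le\mathcal E(b)$. Take a finite control from $Z_a$ to $Z_{a'}$ with cost at most $V(a,a')+\varepsilon$. Multiply it by $t\in[0,1]$ and continue with $u=0$.

Let $\Theta_i$ be the set of $t$ for which the trajectory is eventually in $O_i$. The sets $\Theta_1,\Theta_2$ are disjoint and relatively open, with $0\in\Theta_1$ and $1\notin\Theta_1$. Since $[0,1]$ is connected, some $t$ lies in neither set.

For this $t$, the uncontrolled part of the trajectory has $Y\ge f(b)$. It therefore accumulates at some $Z_{c'}$ with $f(c')\ge f(b)$. Scaling does not increase the cost, so
$$\mathcal E(c')\le\mathcal E(a)+V(a,c')\le\mathcal E(b)+\varepsilon .$$
For small $\varepsilon$, the hypothesis forces $f(c')=f(b)$, and hence $c'=b$. Letting $\varepsilon\to0$ gives $\mathcal E(a)+V(a,b)\le\mathcal E(b)$. The reverse inequality holds for every $a$ by Proposition 9. ∎

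## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 4

Since $JU=0$, we have $Jv_k=0$, and $p=Jx$ obeys (3.2). Take $s=(x^\perp,v)$. On a common eigenvector in $\ker J$, let $\lambda,\kappa,\tilde\lambda,\tau$ be the eigenvalues of $W,U,\widetilde W,\eta B$. Then $\kappa=h(1-\lambda)\in(0,1)$ and $\tilde\lambda=\lambda+\kappa$. The state matrix and input vector are
$$\begin{pmatrix}\tilde\lambda&-\eta\\ \kappa\tau/\eta&1-\kappa\end{pmatrix},\qquad-\begin{pmatrix}\eta\\ \kappa\end{pmatrix}.$$
Hence $G=(z-1)/\varpi(z)$, where
$$\varpi(z)=(z-\tilde\lambda)(z-1+\kappa)+\kappa\tau=z^2-(1+\lambda)z+b_0,\qquad b_0=\tilde\lambda(1-\kappa)+\kappa\tau .$$
We have $0\le b_0\le\tilde\lambda\le1-\gamma/2$, $\varpi(-1)>0$, and $\varpi(1)=\kappa(1-\tilde\lambda+\tau)\ge h\gamma^2/2$. So both roots lie in the open unit disk. The controllability determinant is $\eta\varpi(1)\ne0$.

For $z=e^{i\omega}$ and $t=1-\cos\omega$,
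$$\varpi(z)/z=\varpi(1)-(1+b_0)t+i(1-b_0)\sin\omega,\qquad |z-1|^2=2t .$$
This gives three bounds:

- if $t\ge1$, then $|\varpi|\ge1+\lambda\ge\gamma$;
- if $t\le1$, then $|\varpi|\ge\gamma\sqrt t/2$;
- if $t\le\varpi(1)/4$, then $|\varpi|\ge\varpi(1)/2$.

It follows that $|G|^2\le8/\gamma^2$ and $|R|\le2/\gamma^2+2/\varpi(1)$. Finally, $\varpi(1)=\kappa\ge h\gamma$ when $\tau=\tilde\lambda$. ∎

### B.2 Proof of Lemma 10

For (i), let $t<t'$ be consecutive values of $\mathcal E-\mathcal E'$, and let $S=\{\mathcal E-\mathcal E'\le t\}$. Let $c$ be the common value of the two sides of (6.3) for $(\mathcal E',V')$. For $(\mathcal E,V)$, the left side is at most $c+t+\varepsilon$ and the right side is at least $c+t'-\varepsilon$. Thus $t'-t\le2\varepsilon$, and there are fewer than $n$ such gaps.

For (ii), put $V'(a,b)=\frac12[V(a,b)+V(b,a)+\mathcal E'(b)-\mathcal E'(a)]$. Then $\mathcal E'(a)+V'(a,b)$ is symmetric in $a,b$, and $|V-V'|\le\varepsilon/2$. So (i) applies.

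If both minima are zero, then $\min(\mathcal E-\mathcal E')\le0\le\max(\mathcal E-\mathcal E')$. This gives the last claim. ∎

### B.3 Proof of Lemma 11

Since $G(1)=0$, we have $y=A_2\sigma$. Direct substitution gives
$$\sigma_{k+1}=A\sigma_k+(I-A)^{-1}A_1\xi_k-A_1\xi_k',\qquad \xi=\eta^2D\nabla F(p),\quad \xi'=\eta(Hy-u).$$
Regard $\xi,\xi'$ as free inputs. By the resolvent identity, the output from $\sigma_0=0$ is $y=-R\xi-G\xi'$. Define the available storage [Wil72]
$$P(\sigma_0)=\sup_{\xi,\xi'\in\ell^2}\sum_{k\ge0}\big(|y_k|^2+\varepsilon|\sigma_k|^2-3K^2|\xi_k|^2-3K|\xi'_k|^2\big).$$
We have $\|R\|\le K$ and $\|G\|^2\le K$, and $A$ is stable. So for small $\varepsilon>0$ the sum is strongly concave in the inputs, and $P$ is a finite quadratic form. Taking zero inputs shows that $P(\sigma)\ge|A_2\sigma|^2+\varepsilon|\sigma|^2$. Splitting off the first term of the sum gives
$$P(\sigma_{k+1})-P(\sigma_k)\le-|y_k|^2-\varepsilon|\sigma_k|^2+3K^2|\xi_k|^2+3K|\xi'_k|^2 .$$
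Combine this with (6.4) and $|r|\le|u|+L|y|$. With $\Psi=\frac\eta2|\nabla\varphi(p)|^2+2\eta L^2\varepsilon|\sigma|^2$, we obtain
$$Y(Z_{k+1})-Y(Z_k)\le-\Psi(Z_k)+\eta(1+12\delta)|u_k|^2-\eta L^2(1-12\delta)|y_k|^2-\eta\big(\tfrac14-6\delta^2\big)|Dp_k|^2 .$$
This is the first inequality in (6.2), with $c_1=2\eta$. By Assumption 1, both $f$ and $|\nabla f|^2$ grow quadratically. This gives the second inequality and the compactness of sublevel sets. The zeros of $\Psi$ are exactly the points $Z_a$.

If $u_k=0$, the computation behind (6.4) gives, for $0\le t\le1$,
$$\varphi(p_k+t\eta Dp_k)\le\varphi(p_k)+\tfrac\eta2|r_k|^2\le\varphi(p_k)+\tfrac\eta2L^2|y_k|^2\le Y(Z_k).\qquad∎$$

### B.4 Proof of Lemma 12

By (6.7), $L\|y\|\le\delta\|Dp\|+\sqrt\delta\,(L\|y\|+\|u\|)$. This gives the first inequality in (6.9). For Euler type we may use $u^\perp$, because $Gu=Gu^\perp$. The second inequality follows from $\|r\|\le\|Ju\|+L\|y\|$ and (6.5), since $2\sqrt2\,\delta<1/4$.

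Traverse the segment from $\mathbf a$ to $\mathbf b$ in $\lceil1/(\eta L)\rceil$ equal steps. Along it $|r_k|\le2L\sqrt N\Delta$, so $V^{\rm c}\le2\Lambda$.

By (6.8), the lift of a path satisfies $\|u-r\|\le\delta\|Dp\|+\sqrt\delta\|r\|$, and the last term is absent for Euler type. Lifting nearly optimal paths gives the upper bounds on $V-V^{\rm c}$.

Conversely, every connection satisfies $\|r\|\le(1+2\sqrt\delta)\|u\|+2\delta\|Dp\|$. For Euler type, the Cauchy–Schwarz inequality improves this to
$$\|r\|\le\|Ju\|+2\sqrt\delta\,\|u^\perp\|+2\delta\|Dp\|\le\sqrt{1+4\delta}\,\|u\|+2\delta\|Dp\| .$$
Applying these bounds to nearly optimal connections gives the upper bounds on $V^{\rm c}-V$. ∎

### B.5 Proof of Lemma 13

Put $X_k^{(i)}=\max_{|l-k|\le m}|D^ix_l|$. Then $\|X^{(i)}\|=O(1)$ for $1\le i\le j$. By (2.1), $\|X^{(i)}\|_\infty=O(1)$ for $1\le i<j$.

Let $\Pi$ be the polynomial that interpolates $x$ at no more than $m+1$ consecutive grid times, including $k\eta$. Newton's formula gives $|\Pi^{(i)}|\le CX_k^{(i)}$ between these times.

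For a $C^i$ map $\Theta$, the difference $D^i\Theta(x)_k$ is an average of $(\Theta\circ\Pi)^{(i)}$ when the grid times are $k\eta,\dots,(k+i)\eta$. If $\Theta$ has bounded derivatives of orders $1,\dots,i$, the chain rule bounds it by
$$C\sum_{i_1+\dots+i_l=i}X_k^{(i_1)}\cdots X_k^{(i_l)} .$$
Taking $\Theta=\nabla F$ and $\Theta=\nabla^2F$ proves the first two claims.

For the last claim, interpolate on the stencil of $\partial$. Then $\partial x_k\cdot\nabla\varphi(x_k)=(\varphi\circ\Pi)'(k\eta)$. By Taylor's theorem, this differs from $\partial[\varphi(x)]_k$ by at most $C\eta^m\sup|(\varphi\circ\Pi)^{(m+1)}|$.

Since $\Pi^{(m+1)}=0$, every term of this derivative has at least two factors $\Pi^{(i)}$ with $i\le m$. If it has more than two, all of them have $i<m$. By Cauchy–Schwarz, the errors multiplied by $\eta$ sum to $O(\eta^m)$. Finally, $\eta\sum_k\partial[\varphi(x)]_k$ telescopes to $f(b)-f(a)$. ∎

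### B.6 Proof of Lemma 14

The first equation in (6.12) follows from (6.6). The pairs $(p,\zeta)$ form an affine Hilbert space. On it, $\frac12\|u\|^2$ is continuous, Gateaux differentiable and bounded below. By Ekeland's principle [Eke74], such a function has points with value arbitrarily close to its infimum and gradient arbitrarily small.

Put $\xi=u+\eta G^*(\nabla^2F(x)u)$. Differentiating (6.6) shows that the gradients in $p$ and $\zeta$ are
$$J\nabla^2F(x)u+D^*J\xi\qquad\text{and}\qquad-\xi^\perp .$$
Since $\|D^*\|\le2/\eta$, we can make $J\nabla^2F(x)u+D^*\xi$ arbitrarily small. This is the second expression in (6.12).

For the derivative bounds, Lemma 12 gives $\|u\|=O(1)$ and $\|Dx\|\le\|Dp\|+2\|y\|/\eta=O(1)$. Also $\|\mathcal T\|=O(1)$. Suppose that $\|D^ix\|+\|D^{i-1}u\|=O(1)$ for $1\le i\le j$, where $j\le m$. By (6.12), the discrete Leibniz rule and Lemma 13,
$$\|D^ju\|\le\|\mathcal T\|\,\big\|D^{j-1}\big(\nabla^2F(x)u\big)\big\|+(2/\eta)^{j-1}\varepsilon=O(1).$$
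Lemma 13 then gives $\|D^jg\|=O(1)$, and $\|D^{j+1}x\|\le\|\mathcal T\|\|D^jg\|=O(1)$. The result follows by induction. ∎

### B.7 Proof of Lemma 16

Applying (6.5) to $\check p$ shows that $\|p\|_\infty$ and $\|Dp\|$ are bounded. The sequence $e_k=Dp_k-\nabla\varphi(p_{k+1})$ has $\|e\|^2=4\mathcal A(\check p)=O(\eta)$. By (2.1), $\|Dp\|_\infty=O(1)$.

Take a closed ball around $\mathbf b$ that contains no other critical point. Shift time so that $p$ is outside this ball for the last time at $k=0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution $\rho$ of $\dot\rho=\nabla\varphi(\rho)$. This solution is on the boundary of the ball at time $0$ and remains in the ball afterwards. Hence it converges to $\mathbf b$, and it is a time shift of $\rho_i$ for some $i\in\{1,2\}$.

The local minimizer $a_i$ is an isolated critical point. So $\varphi\ge f(a_i)+c$ on a small spherical shell around $\mathbf a_i$, for some $c>0$. At a sufficiently early fixed time, $p$ lies inside the shell with $\varphi(p)<f(a_i)+c/2$. By (6.4) for $\check p$,
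$$\varphi(p_k)\le\varphi(p_l)+2\mathcal A(\check p)\qquad\text{for }k\le l .$$
Since its steps are $O(\eta)$, the path cannot cross the shell at earlier times. Thus it starts from $a_i$. As $a_2\notin S$, we have $i=1$.

Finally,
$$\|Dp\|^2=\sum_k(p_{k+1}-p_k)\cdot\nabla\varphi(p_{k+1})+o(1)\to f(b)-f(a_1)=\int|\dot\rho|^2dt .$$
Together with weak convergence, this gives $Dp\to\dot\rho$ in $L^2$. Then $r=2Dp-e-\eta D\nabla\varphi(p)\to2\dot\rho$ in $L^2$. ∎
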